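\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\dist}{\operatorname{dist}}

\title{Short Cycles Determine Frustration in Signed Networks:\\ An Exact Local to Global Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theories of balance, weak balance and status each say that a complete signed network with no forbidden triad has a global structure: two camps, a clustering, or a ranking. Observed networks do contain forbidden triads, so one would like to know whether local patterns determine how far a network is from that structure. In this paper, we show that they determine this distance \emph{exactly}, provided that one looks slightly beyond triads. In every complete network, the frustration index equals the least number of edges that meet all unbalanced cycles of length at most four. The same holds for status: a minimum feedback arc set of a tournament is no larger than a smallest set of arcs meeting all directed cycles of length at most four. For weak balance, where the distance is the optimal cost of correlation clustering, cycles of length at most five suffice. Each proof converts any local repair, in polynomial time, into a global one that costs no more. Triads fail for all three theories, which answers a question of Adriaens and Tatti. Finally, we extend the balance theorem to partially observed networks with arbitrary signs. Under uniform sampling with average degree $d\ge\log^2 n$, the necessary and sufficient cycle length is $(2+o(1))\log n/\log d+O(1)$.
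\end{abstract}

\section{Introduction}
\label{sec:intro}

A signed network records which relationships in a population are friendly and which are hostile. Much of its theory rests on theorems that pass from small patterns to the whole network. If a complete network has no unbalanced triad, it splits into two opposed camps \citep{Harary53,Cartwright56}. If it has no triad with exactly one negative edge, it splits into several \citep{Davis67}. A parallel statement for directed networks produces a ranking by status \citep{Leskovec10}.

\citet{Chiang13} used these equivalences to organize methods for sign prediction and clustering, moving from triads through longer cycles to a global model. They observed that local and global methods perform differently, although the local and global definitions of balance agree. The definitions, however, agree only on which networks are \emph{perfect}. For any other network, the global quantity of interest is the number of edges on which the best global structure is wrong. Depending on the theory, this is the frustration index, the optimal cost of correlation clustering, or the size of a minimum feedback arc set.

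The goal of this paper is to find out whether the equivalence survives in imperfect networks. Suppose that we delete as few edges as possible to destroy all \emph{short} forbidden cycles. Long forbidden cycles may remain, so this looks cheaper than imposing a global structure. Earlier work bounds the saving by a constant factor. For example, the best known ratio between correlation clustering and the deletion of forbidden triads is $3/2$, due to \citet{Adriaens26}, who ask whether the two costs are in fact equal. We show that they are not, but that the saving vanishes altogether at a small fixed cycle length.

Our main contributions are as follows:
\begin{itemize}
\item We prove that in complete networks the local and global costs are \emph{equal}, using cycles of length at most four for balance and status, and at most five for weak balance. There is no error term and no assumption on the signs.
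\item We give polynomial time algorithms that turn any local solution, optimal or not, into a global solution of no greater cost.
\item We show that triads do not suffice for any of the three theories. Length four is therefore optimal for balance and status. For weak balance we do not decide between four and five, but we prove that four suffices when the deleted edges are all positive.
\item We prove the same equality for balance on every expander, with a cycle length that is optimal up to a constant factor. For uniformly sampled networks we determine the length asymptotically.
\end{itemize}

The paper proceeds from shorter cycles to longer ones. Section~\ref{sec:prelim} defines the local and global costs. Section~\ref{sec:triads} separates them for triads, and Section~\ref{sec:short} proves that they coincide for slightly longer cycles. Section~\ref{sec:partial} treats partially observed networks. We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

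\section{Signed Networks and Frustration}
\label{sec:prelim}

In this section, we put the three theories in a common form and state the problem.

\subsection{Three Theories}

Let $G$ be a simple graph on a set $V$ of $n$ nodes, whose edges are the observed pairs. For balance and weak balance, a \emph{network} $A$ on $G$ gives each edge a sign. In status theory, a positive edge from $u$ to $v$ says that $v$ ranks above $u$, and a negative edge says the opposite. After reversing the negative edges, a network is simply an orientation of $G$. A network is \emph{complete} if $G$ is complete, so a complete status network is a tournament.

Each theory has its global \emph{structures}, a rule saying when an edge \emph{disagrees} with a structure, and a family of \emph{forbidden} cycles. These are listed in Table~\ref{tab:theories}. All cycles are simple. A signed graph is \emph{balanced} if it has no cycle with an odd number of negative edges. Equivalently, it agrees everywhere with some division into two camps \citep{Harary53}. To verify balance, it is enough to check the fundamental cycles of a spanning forest.

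\begin{table}[h]
\centering
\small
\begin{tabular}{l|l|l|l}
Theory & Structure & Disagreeing edge & Forbidden cycle\\ \hline
Balance & at most two groups & $-$ inside, $+$ between & odd number of $-$\\
Weak balance & any number of groups & $-$ inside, $+$ between & exactly one $-$\\
Status & linear order & backward arc & directed cycle
\end{tabular}
\caption{Global structures and local obstructions.}
\label{tab:theories}
\end{table}

\subsection{Global and Local Frustration}

\begin{definition}[Frustration]
Fix one of the theories. The frustration $f(A)$ is the least number of edges of $A$ that disagree with a structure.
\end{definition}

\begin{definition}[Local Frustration]
An $\ell$-transversal of $A$ is a set of edges that meets every forbidden cycle of length at most $\ell$. The local frustration $f_\ell(A)$ is the least size of an $\ell$-transversal.
\end{definition}

The edges that disagree with a structure meet every forbidden cycle. Hence
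\begin{equation}
\label{eq:chain}
f_3(A)\le f_4(A)\le f_5(A)\le\cdots\le f(A).
\end{equation}
Our problem is to find where this chain reaches $f(A)$.

We write $\bar S=V\setminus S$. For a set $Q$ of edges, $Q(S)$ is the number of them inside $S$, and $Q(S,T)$ is the number between disjoint sets $S$ and $T$. A \emph{cut} is a pair $(S,\bar S)$ with both sides nonempty.

\section{Strictly Local: Triads Are Not Enough}
\label{sec:triads}

In a complete network, $f_3(A)=0$ implies $f(A)=0$ by the classical theorems. Under balance, the equality $f_3=f$ also holds for the all-negative complete network, where it is Mantel's theorem. It fails in general.

\begin{theorem}[Failure of Triads]
\label{thm:triads}
For each of the three theories there is a complete network $A$ on $11$ nodes with $f_3(A)\le13$ and $f(A)\ge14$.
\end{theorem}

\begin{proof}
The nodes are $X=\{1,2,3,4\}$, $B=\{b_1,b_2,b_3\}$, $C=\{c_1,c_2,c_3\}$ and one further node $z$. Let $F$ consist of the nine pairs between $B$ and $C$ and the four pairs between $z$ and $X$.

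\emph{Balance and weak balance.} The negative edges are those between $B$ and $C$, and those between $z$ and $C\cup\{3,4\}$. There are $14$ of them. A triad that avoids $F$ either is all positive or consists of $z$ and two nodes of $C$. Neither kind is forbidden, so $f_3\le13$.

We claim that the signs across every cut have a nonnegative sum. Take a side containing $i\le2$ nodes of $X$, along with $j$ nodes of $B$ and $k$ nodes of $C$. Put $t=|j-k|\le3$. The cut edges not incident to $z$ have sum
\[
(i+j+k)(10-i-j-k)-2j(3-k)-2k(3-j)=i(10-i)+(4-2i)(j+k)-t^2 .
\]
The signs at $z$ sum to zero, so the cut edges at $z$ contribute at least $-(i+t)$, whichever side contains $z$. Since $j+k\ge t$, the total is at least $i(9-i)+(3-2i)t-t^2$. For $i=0,1,2$ this is $t(3-t)$, $8+t-t^2$ and $14-t-t^2$ respectively, and the claim follows.

The number of disagreements of a partition is $14$ plus the sum of the signs between its groups. That sum is half the total of the cuts defined by the individual groups. Thus $f=14$ for both theories.

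\emph{Status.} Orient each of $X,B,C$ by increasing index. Add all arcs
\[
C\to X\to B\to C,\qquad B\to z\to C,\qquad \{3,4\}\to z\to\{1,2\}.
\]
A directed cycle that avoids $F$ must visit each of $X,B,\{z\},C$, so $f_3\le13$. Now consider the five cycles
\[
(z,1,b_1),\quad(z,2,b_2),\quad(z,c_1,3),\quad(z,c_2,4),\quad(z,c_3,4,b_3),
\]
and the nine cycles $(c_i,\pi_{ij},b_j)$, where $\pi_{ij}$ is the following path in $X$:
\[
\begin{array}{c|ccc}
 & b_1 & b_2 & b_3\\ \hline
c_1 & 4 & 1\to3 & 2\\
c_2 & 3 & 2\to4 & 1\\
c_3 & 2 & 1 & 3
\end{array}
\]
These $14$ directed cycles share no arc, and every order has a backward arc on each of them.
\end{proof}

The weak balance case answers the question of \citet{Adriaens26} in the negative.

\section{From Local to Global: Short Cycles Are Enough}
\label{sec:short}

Throughout this section, $A$ is complete, $F$ is an $\ell$-transversal, and $H$ is the set of remaining edges. We seek a structure with at most $|F|$ disagreements. Since $H$ may contain long forbidden cycles, the structure may have to disagree with edges of $H$. It must then agree with at least as many edges of $F$, whose signs are arbitrary.

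In each theory we find one step, a split or a cluster, that causes no more disagreements than the number of edges of $F$ that it settles. The restriction of $F$ to any subset of the nodes is again an $\ell$-transversal, so induction on $n$ completes the structure.

\subsection{Balance}

Let $W(S,T)=H(S,T)-F(S,T)$. We show that if $H$ contains a majority of every cut, then it has no long unbalanced cycles either.

\begin{lemma}
\label{lem:dense}
Let $F$ be a $4$-transversal for balance. Either $H$ is balanced, or some cut has $W(S,\bar S)\le0$. If $H$ is not balanced, such a cut can be found in polynomial time.
\end{lemma}

\begin{proof}
Suppose that $W$ is positive on every cut. Neighbors are taken in $H$, and $\Gamma[v]$ denotes $v$ together with its neighbors. The cuts around single nodes give $|\Gamma[v]|>n/2$ for all $v$.

Fix $v$. If $\Gamma[v]=V$, then $H$ has a spanning star, whose fundamental cycles are triads, and so $H$ is balanced. Otherwise the cut at $\Gamma[v]$ shows that some neighbor $u$ of $v$ is adjacent to more than half of $V\setminus\Gamma[v]$. The set $\Gamma[u]\cup\Gamma[v]$ then misses fewer than $n/4$ nodes. It has a spanning tree of diameter at most three, so it induces a balanced subgraph of $H$. Extend it, one node at a time, to a maximal set $S$ with $H[S]$ balanced. Put $t=n-|S|<n/4$, and suppose that $t\ge1$.

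Reversing all signs at a node does not change the sign of any cycle, so we may assume that $H[S]$ is all positive. Choose $w\notin S$ with the most neighbors in $S$. Let $X$ and $X'$ be its positive and negative neighbors in $S$. Both sets are nonempty because $S$ is maximal. Put $r=|S|-|X|-|X'|$. By the choice of $w$,
\begin{equation}
\label{eq:outer}
0<W(S,\bar S)\le t(n-t-2r).
\end{equation}

No edge of $H$ joins $X$ to $X'$, and no node of $S$ has neighbors in both sets. Either would give an unbalanced cycle through $w$ of length three or four. Let $Y$ consist of $X$ and its neighbors in $S$, and let $Y'=S\setminus Y$. Then $Y'$ contains $X'$ and all its neighbors in $S$. The degree bound gives $|Y|,|Y'|>n/2-t$. As $|Y|+|Y'|=n-t$, we get $|Y||Y'|\ge(n/2)(n/2-t)$. Edges of $H$ between $Y$ and $Y'$ avoid $X\cup X'$, so there are at most $r^2/4$ of them. Therefore
\begin{align*}
W(Y,\bar Y)+W(Y',\bar Y')&=2W(Y,Y')+W(S,\bar S)\\
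&\le r^2-n(n/2-t)+t(n-t-2r)\\
&=(r-t)^2-\tfrac12(n-2t)^2 .
\end{align*}
By \eqref{eq:outer}, $r-t<(n-3t)/2$. Also $t-r\le t<(n-2t)/2$. Hence $|r-t|<(n-2t)/2$ and the last line is negative, a contradiction. So $S=V$.

The argument used only the cuts at single nodes, $\Gamma[v]$, $S$, $Y$ and $Y'$. All of these can be constructed in polynomial time.
\end{proof}

\begin{theorem}[Four-Cycles Determine Balance]
\label{thm:balance}
Given a complete network and a $4$-transversal $F$ for balance, one can find in polynomial time a division into at most two camps with at most $|F|$ disagreements.
\end{theorem}

\begin{proof}
If $H$ is balanced, its camps disagree only with edges of $F$. Otherwise take the cut given by Lemma~\ref{lem:dense}, and solve both sides recursively. The two solutions can be joined in two ways, and each cut edge disagrees with exactly one of them. The better way disagrees with at most half of the cut edges, which is at most $F(S,\bar S)$.
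\end{proof}

\subsection{Status}

For status we again look for a split, but we find it by averaging over $2n$ candidates.

\begin{theorem}[Four-Cycles Determine Status]
\label{thm:status}
Given a tournament and a set $F$ of arcs meeting all its directed cycles of length three and four, one can find in polynomial time an order with at most $|F|$ backward arcs.
\end{theorem}

\begin{proof}
Let $n\ge2$. Form a tournament $D$ by reversing the arcs of $F$. Give the arcs of $H$ weight $+1$ and the reversed arcs weight $-1$. Let $\exc(S)$ be the total weight of the arcs of $D$ that leave $S$. If $S$ is placed after $\bar S$, then the number of backward arcs of the original tournament across this cut is $F(S,\bar S)+\exc(S)$. So it suffices to find a cut with $\exc(S)\le0$ and to order both sides recursively.

Call an arc $xz$ of $D$ \emph{short} if $H$ contains a directed path of length one or two from $x$ to $z$. An arc that is not short has weight $-1$. Define
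\[
O_v=\{v\}\cup\{w: vw\text{ is a short arc}\},\qquad
I_v=\{v\}\cup\{w: wv\text{ is a short arc}\}.
\]
We claim that
\begin{equation}
\label{eq:status}
\sum_{v\in V}\bigl(\exc(O_v)+\exc(V\setminus I_v)\bigr)\le0 .
\end{equation}

Node $v$ counts an arc $st$ once if $s\in O_v$ and $t\notin O_v$, and once if $t\in I_v$ and $s\notin I_v$. An arc counted by one of its own ends is not short, so these terms are negative. Group the other terms by the triad $\{v,s,t\}$. Arcs of $H$ are short. Hence a triad has a positive term only if its nodes can be named $x,y,z$ so that $xy$ and $yz$ are short arcs and $xz$ is not a short arc. There are two cases.

\emph{The arc $zx$ is present and short.} Each of the three arcs is counted twice by the opposite node. At most one of them lies in $H$, since otherwise $H$ would contain a closed directed walk of length three or four. The triad contributes at most $2(1-1-1)<0$.

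\emph{The arc between $x$ and $z$ is not short.} That arc has weight $-1$. The arc $yz$ is counted once by $x$, and $xy$ is counted once by $z$. The contribution is therefore nonpositive unless both $xy$ and $yz$ lie in $H$. If they do, the third arc must be $zx$, because $xz$ would be short. Node $y$ counts $zx$ twice, and the contribution is $1+1-2=0$.

This proves \eqref{eq:status}. A candidate fails to be a cut only if $O_v=V$ or $I_v=V$. Each of these holds for at most one node $v$, and the corresponding term is zero. Since $2n\ge4$, some candidate is a cut with $\exc\le0$.
\end{proof}

\subsection{Weak Balance}

Here we remove one cluster at a time. Let $P$ and $N$ be the positive and negative edges of $H$, and let $F^+$ and $F^-$ be those of $F$. Making $S$ a cluster settles every pair that meets $S$. The number of disagreements among these pairs, minus the number of them in $F$, is
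\begin{equation}
\label{eq:exc}
\exc(S)=P(S,\bar S)+N(S)-F^+(S)-F^-(S,\bar S).
\end{equation}
It suffices to find a nonempty $S$, possibly $V$, with $\exc(S)\le0$. We write $\dist$ for distance in the graph $P$ on the nodes that remain.

\begin{theorem}[Five-Cycles Determine Weak Balance]
\label{thm:weak}
Given a complete network and a $5$-transversal $F$ for weak balance, one can find in polynomial time a clustering with at most $|F|$ disagreements.
\end{theorem}

\begin{proof}
The ends of an edge of $N$ are at distance at least five. Thus every pair at distance two, three or four lies in $F$. Define the symmetric function
\[
p(v,w)=\begin{cases}
1 & \text{if }\dist(v,w)\le1,\\
1 & \text{if }\dist(v,w)=2\text{ and }vw\in F^-,\\
1/2 & \text{if }\dist(v,w)=2\text{ and }vw\in F^+,\\
0 & \text{if }\dist(v,w)\ge3.
\end{cases}
\]
For each \emph{pivot} $v$, let $S_v$ contain each node $w$ independently with probability $p(v,w)$. Any two nodes of $S_v$ are within distance four, so $N(S_v)=0$. We claim that $\sum_v\mathbb E\exc(S_v)\le0$.

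By \eqref{eq:exc}, the only positive terms come from edges of $P$ that are cut. No edge of $P$ at the pivot is cut, so the pairs containing the pivot contribute at most zero. Group the remaining terms by the triad formed by the pair and the pivot. A triad with no edge in $P$, or with all three, has no positive term.

\emph{Two edges in $P$.} Let these be $uv$ and $vw$, so that $\dist(u,w)=2$. Together they contribute $2(1-p(u,w))$. This is zero if $uw\in F^-$. If $uw\in F^+$ it is one. In that case $S_v$ always contains $u$ and $w$, so $uw$ contributes $-1$.

\emph{One edge in $P$.} Let this be $st$, let $v$ be the third node, and assume that $a=p(v,s)\ge b=p(v,t)$. The edge $st$ contributes $a+b-2ab$. This is zero if $a=b=0$ or $a=b=1$. In the other cases $\dist(v,s)=2$ and $\dist(v,t)\in\{2,3\}$, so both $vs$ and $vt$ lie in $F$.
\begin{itemize}
\item If $a=1/2$, then $st$ contributes $1/2$. The set $S_s$ always contains $t$, and contains $v$ with probability $1/2$. So $vt$ contributes $-1/2$, whatever its sign. The same argument, with $s$ and $t$ exchanged, applies if $b=1/2$.
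\item If $a=1$ and $b=0$, then $st$ contributes $1$ and $vs\in F^-$. The set $S_t$ contains $s$ but not $v$, so $vs$ contributes $-1$.
\end{itemize}

This proves the claim. Choose $v$ with $\mathbb E\exc(S_v)\le0$, and fix the random choices one at a time without increasing the conditional expectation. The resulting set contains $v$ and has $\exc\le0$.
\end{proof}

Cycles of length five were used only to ensure that $N(S_v)=0$. A different cluster avoids them when the transversal deletes no negative edge.

\begin{theorem}[Positive Transversals]
\label{thm:positive}
The conclusion of Theorem~\ref{thm:weak} holds for every $4$-transversal $F$ that consists of positive edges.
\end{theorem}

\begin{proof}
If $P$ is empty, any single node has $\exc=0$. Otherwise let $\Gamma[s]$ be the closed neighborhood of $s$ in $P$, and put $d_s=|\Gamma[s]|$. Choose $uv\in P$ to maximize $d_u+d_v+|\Gamma[u]\cup\Gamma[v]|$, with $d_u\ge d_v$. Let $S=\Gamma[u]\cup\Gamma[v]$. Any two nodes of $S$ are within distance three, so every pair in $S$ lies in $P\cup F^+$. Writing $o_s=|\Gamma[s]\setminus S|$, we obtain
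\[
2\exc(S)=\sum_{s\in S}\bigl(2o_s-|S\setminus\Gamma[s]|\bigr)=\sum_{s\in S}\bigl(o_s+d_s-|S|\bigr).
\]
If $s$ is a neighbor of $u$, then $o_s\le|\Gamma[s]\cup\Gamma[u]|-d_u$. Comparing the edge $us$ with $uv$ shows that the term of $s$ is at most $d_v-d_u$. There are $d_u-1$ such nodes. Each node of $S\setminus\Gamma[u]$ is a neighbor of $v$, so its term is likewise at most $d_u-d_v$. There are at most $d_v-2$ of these. The term of $u$ is nonpositive. Hence $\exc(S)\le0$.
\end{proof}

\subsection{Consequences for Prediction and Clustering}

Combining \eqref{eq:chain} with Theorems~\ref{thm:triads}, \ref{thm:balance}, \ref{thm:status} and~\ref{thm:weak} gives our main result.

\begin{theorem}[Exact Local to Global Principle]
\label{thm:main}
Every complete network satisfies $f=f_4$ for balance, $f=f_4$ for status, and $f=f_5$ for weak balance. In none of the three theories does $f=f_3$ hold for all complete networks.
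\end{theorem}

\citet{Chiang13} predict an unknown sign by trying both values and keeping the one that gives a smaller measure of imbalance. Their measures count short unbalanced cycles. If we instead count the edges needed to destroy those cycles, the local rule makes the same prediction as the global rule based on $f$. This holds with $\ell=4$ whenever the network, including the queried pair, is complete. The next section extends it to sparse networks.

Our conversions apply to every transversal, so the local and global problems also have the same approximability. In particular, $f_4$ has a polynomial time approximation scheme for balance \citep{Giotis06} and for status \citep{Kenyon07}. Conversely, any $\alpha$-approximation for the hitting set problem defining $f_5$ is an $\alpha$-approximation for correlation clustering. The equalities do not make $f$ easy to compute. They show that its difficulty is already present in the short cycles.

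\section{Partially Observed Networks: How Long Must Cycles Be?}
\label{sec:partial}

We now let $G$ be incomplete. For weak balance and status, a single induced cycle $Z$ of length greater than $\ell$ rules out $f_\ell=f$. For weak balance, make all but one edge of $Z$ positive, and every other edge of $G$ negative. For status, orient $Z$ cyclically, direct all other edges at $Z$ away from it, and orient the rest acyclically. In both cases $Z$ is the only forbidden cycle. Balance behaves differently, and it is the only theory considered in this section.

\begin{definition}[Locality]
The locality $\ell^\star(G)$ is the least $\ell\ge3$ such that $f_\ell(A)=f(A)$ for every assignment $A$ of signs to the edges of $G$.
\end{definition}

\subsection{Expanders}

Let $G$ be connected, with $m$ edges and minimum degree $d_{\min}$. Write $e(X,Y)$ for the number of edges between $X$ and $Y$, and $\vol X$ for the sum of the degrees in $G$ of the nodes of $X$. For $0<\rho<1$, call $G$ a \emph{$\rho$-expander} if every eigenvalue of its normalized adjacency matrix, other than $\pm1$, has absolute value at most $\rho$. Bipartite graphs are allowed. We use the standard cut and mixing bounds \citep{Chung97}. For disjoint $X,Y$ with $\vol X\le m$,
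\begin{equation}
\label{eq:mixing}
e(X,\bar X)\ge\frac{1-\rho}{2}\vol X,\qquad
e(X,Y)\le\frac{\vol X\vol Y}{m}+\rho\sqrt{\vol X\vol Y}.
\end{equation}
The first term of the mixing bound is doubled here to allow for the eigenvalue $-1$.

Fix a subgraph $H$ of $G$, and put $\gamma=(1-\rho)/16$ and $g=(\gamma/(2\rho))^2$. A nonempty set $X\subseteq U$ is \emph{light in $U$} if $\vol X\le m$ and $H(X,U\setminus X)\le\gamma\vol X$. Suppose that a nonempty $X\subseteq U$ has volume at most $m$ and is not light. Let $Y$ be the set of its $H$-neighbors in $U\setminus X$. Then $e(X,Y)>\gamma\vol X$, and so, using \eqref{eq:mixing},
\begin{equation}
\label{eq:growth}
\vol Y>\gamma\vol X,\qquad \vol Y>\min\{\gamma m/2,\ g\vol X\}.
\end{equation}

Consequently there is an integer $R$ with the following property. For every $U$ and every $v\in U$, some ball around $v$ in $H[U]$, of radius at most $R$, either is light in $U$ or has volume greater than $m$. The two parts of \eqref{eq:growth} allow, respectively,
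\begin{equation}
\label{eq:R}
R=O\Bigl(\frac{\log 2m}{\gamma}\Bigr)\qquad\text{and}\qquad
R\le\frac{\log(m/d_{\min})}{\log g}+\frac2\gamma+1\quad(\text{if }g>1).
\end{equation}

\begin{lemma}
\label{lem:parts}
The nodes can be partitioned into a possibly empty core $U$ and further parts so that:
\begin{enumerate}
\item[(i)] no subset of $U$ is light in $U$;
\item[(ii)] every other part has a spanning tree in $H$ of depth at most $R$;
\item[(iii)] $H$ contains at most half of the edges of $G$ between different parts.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $U=V$, and remove sets that are light in the current $U$ until none is left. Each removed set has volume at most $m$. We can therefore break it up by repeatedly removing a ball of radius at most $R$ that is light in what remains of that set. Let $X_1,X_2,\dots$ be all the balls obtained. Each of the two stages cuts at most $\gamma\sum_i\vol X_i$ edges of $H$. By \eqref{eq:mixing},
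\[
2\gamma\sum_i\vol X_i\le\frac14\sum_i e(X_i,\bar X_i),
\]
and the last sum counts each edge between parts at most twice.
\end{proof}

\begin{theorem}[Locality of Expanders]
\label{thm:expander}
There is an absolute constant $C$ such that every $\rho$-expander on $n$ nodes satisfies
\[
\ell^\star(G)\le C\Bigl(1+\frac{\log n}{\log(1/\rho)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $F$ be a $(4R+1)$-transversal, and apply Lemma~\ref{lem:parts} to $H=G-F$. By (i), every ball of radius $R$ in $H[U]$ has volume greater than $m$, so any two such balls meet. Thus every nonempty part, including the core, has a spanning tree in $H$ of depth at most $2R$. Its fundamental cycles have length at most $4R+1$, so each part is balanced in $H$.

Give each part its two camps. Inside the parts, only edges of $F$ disagree. Now exchange the two camps of each part independently with probability $1/2$. On average half of the edges between parts disagree, and by (iii) at least half of them lie in $F$. Hence $f(A)\le|F|$.

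It remains to bound $R$. If $\rho\ge10^{-4}$, then $\log(1/\rho)=O(\gamma)$ and we use the first estimate in \eqref{eq:R}. Otherwise $g\ge1/\rho$ and $2/\gamma\le33$, and we use the second.
\end{proof}

The bound is optimal up to $C$. Indeed, $\ell^\star(G)$ is at least the girth of any graph $G$ with a cycle, and there are $d$-regular Ramanujan graphs with $\rho\le2/\sqrt d$ and girth $\Omega(\log n/\log d)$ \citep{Lubotzky88}. The theorem places no restriction on the degree distribution. It also shows that complete bipartite networks, such as users rating items, have locality bounded by an absolute constant.

\subsection{Uniform Sampling}

Under uniform sampling we can find the leading constant. The signs may be chosen after the sample is known.

\begin{theorem}[Locality under Uniform Sampling]
\label{thm:random}
Let each pair be observed independently with probability $d/n$, where $\log^2n\le d\le n$. With probability tending to one,
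\[
\ell^\star(G)=(2+o(1))\frac{\log n}{\log d}+O(1).
\]
\end{theorem}

\begin{proof}
With high probability all degrees are $(1+o(1))d$, and $G$ is a $\rho$-expander with $\rho=C_0/\sqrt d$ for an absolute constant $C_0$ \citep{Hoffman21}. Then $g=\Theta(d)$, and \eqref{eq:R} allows $R=(1+o(1))\log n/\log d+O(1)$.

\emph{Upper bound.} Put $R'=R+\lceil4/\gamma\rceil+1$. Let $F$ be a $(2R'+1)$-transversal, and apply Lemma~\ref{lem:parts} to $H=G-F$. By (ii), the parts other than the core are balanced in $H$. If the core is balanced too, then $f(A)\le|F|$ follows as in Theorem~\ref{thm:expander}.

Fix $v\in U$. Let $L_i$ and $Z_i$ be the nodes of $H[U]$ at distance exactly $i$ and greater than $i$ from $v$. At most $4/\gamma$ layers have volume above $\gamma m/2$, so some $i\in[R,R']$ has $\vol L_i\le\gamma m/2$. We have $\vol Z_i<m$, and the neighbors of $Z_i$ in $U\setminus Z_i$ lie in $L_i$. Property (i) and \eqref{eq:growth} now give $\vol Z_i\le m/g$. So every ball of radius $R'$ covers all of $U$ except for volume at most $m/g$.

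Suppose that $H[U]$ is unbalanced. It has a spanning tree of depth at most $2R$, and therefore an unbalanced cycle of length at most $4R+1$. Since $R=O(\log n)=o(g)$ and $\vol U>m$, some node $o\in U$ is within distance $R'$ of every node of this cycle. Fix a shortest path from $o$ to each of these nodes. Each edge of the cycle, together with the paths to its ends, forms a closed walk of length at most $2R'+1$. The signs of these walks multiply to the sign of the cycle, so one walk is negative. That walk contains an unbalanced cycle of length at most $2R'+1$, a contradiction.

\emph{Lower bound.} Let $k$ be the largest integer with $(2d)^k\le n/\log n$. Then $k=(1-o(1))\log n/\log d-O(1)$, and we may assume that $k\ge2$. Let $u$ be the first node, let $v$ be its first neighbor, and let $G'=G-uv$. Conditionally on $v$, the edges of $G'$ are independent, each with probability at most $d/n$. Distances below are taken in $G'$.

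Two properties hold with high probability. First, $\dist(u,v)>k$, because the expected number of paths of length at most $k$ between them is at most $2d^k/n=o(1)$. Second, every node within distance $k$ of $u$ has at most $d/100$ neighbors closer to $u$, and the same holds for $v$. To see this, expose the breadth-first layers in order. By the degree bound, each of the first $k$ has at most $n/\log n$ nodes. The number of edges from an unreached node to a layer of this size is dominated by a binomial variable of mean $d/\log n$. It exceeds $d/100$ with probability $e^{-\Omega(d)}$, and a union bound applies.

Define
\[
h(x)=\min\{\dist(v,x),k\}-\min\{\dist(u,x),k\},
\]
so that $h(u)=k$ and $h(v)=-k$. Let $B$ be the set of edges of $G'$ along which $h$ changes by two. If $xy\in B$ and $h(y)=h(x)+2$, then
\[
\dist(u,y)<\dist(u,x)\le k\qquad\text{and}\qquad\dist(v,x)<\dist(v,y)\le k .
\]
Every node therefore meets at most $d/50$ edges of $B$.

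Make the edges of $B\cup\{uv\}$ negative and all others positive. By \eqref{eq:mixing}, a set $X$ with $\vol X\le m$ has at least $(1/2-o(1))d|X|$ edges leaving it. At most $(d/50+1)|X|$ of these are negative. Every cut thus has a positive majority, so a single camp is optimal and $f(A)=|B|+1$. On the other hand, an unbalanced cycle that avoids $B$ must use $uv$. Along each of its other edges $h$ changes by at most one, so its length is at least $2k+1$. Hence $f_{2k}(A)\le|B|<f(A)$, and $\ell^\star(G)>2k$.
\end{proof}

For example, with $n^{1+\alpha}$ observed pairs the required length is $2/\alpha+O(1)$. With the $\Theta(n\log^2n)$ observations used in the recovery theorem of \citet{Chiang13}, it is $(1+o(1))\log n/\log\log n$.

\section{Related Work}
\label{sec:related}

The characterizations of perfect networks are due to \citet{Harary53}, \citet{Cartwright56} and \citet{Davis67}. The corresponding distances were studied by \citet{Harary59} for balance, by \citet{Slater61} for rankings, and by \citet{Bansal04} for clustering. \citet{Leskovec10} compared local and global evidence for balance and status in online networks. The progression from triads through longer cycles to global structure, which prompted our question, is that of \citet{Chiang13}.

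The closest work concerns forbidden triads in correlation clustering. \citet{Ailon08} introduced pivoting for clustering and ranking, along with the accounting over triads that we use in Theorems~\ref{thm:status} and~\ref{thm:weak}. \citet{Veldt22} proved $f\le2f_3$ by reversing the edges of a transversal before pivoting, and the tournament $D$ in Theorem~\ref{thm:status} borrows this idea. \citet{Adriaens26} obtained $f\le\frac32f_3$ by using inclusion probabilities that depend on the sign of a deleted edge. Our rule in Theorem~\ref{thm:weak} is of the same kind. It also depends on distance in the retained positive graph, which is what removes the loss.

A second line of work bounds the feedback arc sets of digraphs without short cycles in terms of their number of nonadjacent pairs. Applied to $H$, the theorem of \citet{Chudnovsky08} gives $f\le2f_3$ for tournaments. Its proof splits off an out-neighborhood, as ours does. The theorem of \citet{Fox10} gives $f\le(1+O(\ell^{-2}))f_\ell$. Bounds obtained in this way pay for all of $F$ and then for repairing $H$, so they do not give equality at any fixed length.

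For the all-negative signing, $f_3=f$ says that a graph has a largest triangle-free subgraph that is bipartite. This is known for graphs of large minimum degree \citep{Bondy06} and for sufficiently dense random graphs \citep{DeMarco15}. Our theorems hold for all signings at once, and Theorem~\ref{thm:triads} shows that this requires longer cycles. The decomposition in Lemma~\ref{lem:parts} uses the region growing method of \citet{Leighton99}.

\section{Conclusions and Future Work}
\label{sec:conclusion}

We have shown that the classical passage from local patterns to global structure holds exactly for imperfect complete networks. Triads recognize when frustration is zero, but they do not determine its value. Cycles of length at most four determine it for balance and status, and cycles of length at most five do so for weak balance. For balance the equality extends to sampled networks, with a cycle length governed by the sampling density.

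Several questions remain. The first is whether $f=f_4$ for weak balance. Theorem~\ref{thm:positive} shows that in a counterexample, every optimal transversal would have to delete a negative edge. The second is the largest possible ratio $f/f_3$ for weak balance, which now lies between $14/13$ and $3/2$. Finally, one may restrict weak balance to at most $k$ groups. Theorem~\ref{thm:balance} settles $k=2$. For larger $k$ the obstructions include negative cliques, and we do not know whether those of size bounded in terms of $k$ determine the distance exactly.

\end{document}
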